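# Counting Locally Optimal Prices under Discrete Mixed Multinomial Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm sells $n$ products to $m$ customer segments, each of which follows a multinomial logit model. Each segment's profit has a single peak, but total profit may have several. We ask how many. When one price sensitivity is common to all products and segments, the answer is governed by $B=\binom{n+m-1}{n}$. (1) Once the sensitivity is large enough, every vertically differentiated product line has exactly $B$ local maxima, and no line with generic valuations has more. (2) For all parameter values, one product gives at most $m$ local maxima, and $n$ products give $O(m^n)$ strict local maxima for fixed $n$. (3) For all valuations, if the segment weights are random, have a bounded density and stay away from zero, the expected number of local maxima is $O(n^{m-1})$ for fixed $m$. Both orders match $B$. The last bound fails when sensitivities differ across segments, where there can be $m^n$ local maxima for every weight vector bounded away from zero.

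**Keywords:** *Pricing, Mixed Multinomial Logit, Latent Class Model, Local Optima*

## 1 Introduction

A firm that posts one price list to several kinds of customers must decide whom each product is for. Different answers lead to different prices, and profit may fall on the way from one good price list to another. In practice such problems are often solved by local search from random starting points. Li, Webster, Mason and Kempf (2019) do so for Intel's microprocessors under the discrete mixed multinomial logit (MMNL) model, using 30 starts. Their profit function is a weighted sum of single-peaked segment profits, and they show by example that the sum need not be single-peaked. How many peaks can such a search face?

One might guess one per segment. Table 1 shows otherwise. Production is costless. Segment 1 values a basic and a premium product at 1 and 2, and segment 2 values them at 2 and 4. When customers are sufficiently price sensitive, there are three local maxima.

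Table 1: Local Maxima with Two Products and Two Segments (Limits for Large Price Sensitivity).

| Strategy | Basic price | Premium price | Segment 1 buys | Segment 2 buys |
|---|---|---|---|---|
| Pooling | 2 | 2 | premium | premium |
| Versioning | 1 | 3 | basic | premium |
| Exclusion | 4 | 4 | nothing | premium |

With $n$ products and $m$ segments, the number three becomes

$$B(n,m)=\binom{n+m-1}{n}.$$

We prove this for every vertically differentiated line with a large common price sensitivity. We also prove that, in this regime, no generic valuations produce more peaks. The textbook vertical model is thus the worst case.

We then allow an arbitrary common sensitivity and arbitrary valuations. For fixed $n$, the largest number of strict local maxima has order $m^n$. For fixed $m$, the largest expected number under random segment weights bounded away from zero has order $n^{m-1}$. We do not prove that $B(n,m)$ itself bounds every instance, except when $n=1$.

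Section 2 reviews related work, Section 3 presents the results, Section 4 applies them to multistart search, and Section 5 concludes. Proofs are in the appendix.

## 2 Prior Research

With one segment, profit is not concave in prices (Hanson and Martin 1996), but it is concave in market shares and has a unique peak (Dong et al. 2009, Li and Huh 2011). Li et al. (2019) show that a second segment can destroy this property.

Later work concentrates on global optimization. Van de Geer and den Boer (2022) give an approximation scheme for segment-independent sensitivities that is polynomial in $n$ for fixed $m$. Pham and Mai (2026) add price constraints and plot multimodal single-product examples. Marandi and Lurkin (2023) develop an exact algorithm. Zhu et al. (2026) prove NP-hardness on price grids and report large losses from local search. To our knowledge, this literature exhibits multiple peaks without bounding their number. A similar question has been studied for Gaussian mixtures, where the same binomial coefficient has appeared as a conjectured maximum (Améndola et al. 2020).

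We borrow several ideas. The first-order condition (3) is equation (3) of Li et al. (2019), a case of the markup equation of Morrow and Skerlos (2011). The vertical model is that of Mussa and Rosen (1978). In the noiseless model, Dobson and Kalish (1988) derive prices from an assignment of segments to products. The vertex count in Section A.3 is known in tropical geometry (Develin and Sturmfels 2004), and we verify it by the degree-vector argument of Postnikov (2009). Section A.4 uses the Rolle method of Khovanskii (1991), much as Bihan and Sottile (2007) do. Khovanskii's general bounds are exponential in $n$ even for two segments, so the bound for fixed $m$ needs a different argument.

## 3 Analysis of the Local Optima

Segment $k$ has weight $w_k>0$, with $\sum_kw_k=1$ and $m\ge2$. Its mean utility for product $i$ is $a_{ik}-b_{ik}p_i$, and the product costs $c_i$. Except in Proposition 4, **we assume $b_{ik}=b>0$ for all $i,k$**. Replacing $p_i$ by $b(p_i-c_i)$ and $a_{ik}$ by $a_{ik}-bc_i$, we may take $b=1$ and $c_i=0$.

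Let alternative $0$ be no purchase, with $a_{0k}=p_0=0$. Choice probabilities, segment profits and total profit are

$$q_{ik}=\frac{e^{a_{ik}-p_i}}{\sum_{j=0}^ne^{a_{jk}-p_j}},\qquad r_k=\sum_iq_{ik}p_i,\qquad \pi(\mathbf p)=\sum_kw_kr_k,\qquad \mathbf p\in\mathbb R^n. \tag{1}$$

A *second-order point* is a stationary point of $\pi$ with negative semidefinite Hessian. Every local maximum is one. For $0<\epsilon<1/m$, let $\mathcal W_\epsilon$ be the set of weight vectors with all $w_k\ge\epsilon$. We write $x^+=\max(x,0)$.

### 3.1 Characterizing the Local Optima

For $i=0,\dots,n$, define

$$P_{ik}=w_kq_{ik},\quad q_i=\sum_kP_{ik},\quad \theta_{ik}=\frac{P_{ik}}{q_i},\quad d_{ik}=1+r_k-p_i,\quad F_{ik}=P_{ik}d_{ik}.$$

Let $u_k=\log P_{0k}$. Then $P_{ik}=e^{u_k+a_{ik}-p_i}$, and $\theta_{ik}=e^{u_k+a_{ik}}/\sum_le^{u_l+a_{il}}$ depends only on $\mathbf u$. For $i,j\ge1$,

$$\frac{\partial r_k}{\partial p_i}=q_{ik}d_{ik},\qquad \frac{\partial^2r_k}{\partial p_i\partial p_j}=q_{ik}q_{jk}(d_{ik}+d_{jk})-\mathbf 1_{\{i=j\}}q_{ik}(1+d_{ik}). \tag{2}$$

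Thus $\partial\pi/\partial p_i=\sum_kF_{ik}=q_i(1-p_i+\sum_k\theta_{ik}r_k)$, and $\mathbf p$ is stationary exactly when

$$p_i=1+\sum_k\theta_{ik}r_k\qquad(i\ge1). \tag{3}$$

The following conservation laws hold, the first at every price vector and the second at stationary points:

$$\sum_{i=0}^nF_{ik}=w_k,\qquad\qquad \sum_kF_{ik}=0\quad(i\ge1). \tag{4}$$

A stationary point is therefore an electrical network. Segment $k$ has potential $1+r_k$, alternative $i$ has potential $p_i$, and the edge between them has conductance $P_{ik}$ and current $F_{ik}$. Current $w_k$ enters at segment $k$, and all current leaves at alternative $0$. At such a point, (2) gives, with $V_0=0$,

$$V^{\mathsf T}\nabla^2\pi\,V=-\sum_iq_iV_i^2+2\sum_k\Big(\sum_iq_{ik}V_i\Big)\Big(\sum_iF_{ik}V_i\Big). \tag{5}$$

**Lemma 1.** *Let $\mathbf p$ be stationary and $\mathbf w\in\mathcal W_\epsilon$. For every product $i$ and segment $k$:*

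*(i) $p_i>1$ and $0<r_k\le n+\max_{j\ge0}a_{jk}$.*

*(ii) $\sum_{j\ge0}F_{jk}^+\le1$ and $\sum_{j\ge0}(-F_{jk})^+\le1$.*

*(iii) Within sup-norm distance $1$ of $\mathbf p$, the sum $\sum_{j\ge0}q_{jk}|d_{jk}|$ is bounded by a constant depending only on $\epsilon$.*

Set $\eta=\epsilon^2/(80m^2)$. Call product $i$ a *staple* of segment $l$ if

$$\theta_{il}\ge\eta\qquad\text{and}\qquad\sum_k\theta_{ik}|d_{ik}|\le1/\eta.$$

By Lemma 1(ii), $\sum_iq_i\sum_k\theta_{ik}|d_{ik}|\le2m$. Markov's inequality then shows that at a stationary point

$$\sum_{i\ge1\text{ not a staple of }l}P_{il}\le\eta+2m\eta\le3m\eta. \tag{6}$$

**Lemma 2.** *Consider a second-order point with $\mathbf w\in\mathcal W_\epsilon$. Every nonempty set $K$ of segments contains a segment $k$ for which one of the following holds:*

*(a) $F_{0k}\ge\eta$.*

*(b) There are a segment $l\notin K$ and a set $E$ of staples of $l$ such that $\sum_{i\in E}P_{il}\ge\eta$ and $\theta_{ik}(1+d_{ik}^+)\ge\eta$ for all $i\in E$.*

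In words, every group of segments is tempted either by not buying or by another segment's staples. Otherwise profit would be strictly convex in a joint price change of the group's products. The constant $\eta$ depends on neither $n$ nor the preference values.

### 3.2 The Exact Count for Price-Sensitive Customers

Let $v_{ik}$ be segment $k$'s monetary valuation of product $i$, net of cost, with $v_{0k}=0$. Price sensitivity $b=T$ corresponds to $a_{ik}=Tv_{ik}$.

Call $v$ *generic* if no nontrivial combination of its $nm$ entries with coefficients in $\{-1,0,1\}$ vanishes. This excludes only finitely many hyperplanes. Call $v$ *vertical* if the increments $\delta_{ik}=v_{ik}-v_{i-1,k}$ satisfy

$$0<\delta_{i1}<\dots<\delta_{im}\qquad(i=1,\dots,n).$$

An example is $v_{ik}=ik$.

**Proposition 1.** *Let $v$ be generic or vertical, and let $a=Tv$. There is $T_0=T_0(v,\epsilon)$ such that for all $T\ge T_0$ and $\mathbf w\in\mathcal W_\epsilon$:*

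*(i) $\pi$ has at most $B(n,m)$ local maxima.*

*(ii) If $v$ is vertical, $\pi$ has exactly $B(n,m)$ local maxima. There is one for each sequence $0\le j_1\le\dots\le j_m=n$, and at it segment $k$ chooses $j_k$ with probability tending to one as $T\to\infty$.*

The proof of (i) uses Lemma 2 to place each local maximum at a vertex of a piecewise-linear arrangement. The currents then show that a vertex cannot host two of them.

### 3.3 Bounds for Arbitrary Preference Values

Proposition 1 supplies lower bounds, since $B(n,m)\ge m^n/n!$ and $B(n,m)\ge n^{m-1}/(m-1)!$. The next two propositions match these orders without restricting $a$.

**Proposition 2.** *For all preference values and weights:*

*(i) If $n=1$, then $\pi$ has at most $m=B(1,m)$ local maxima.*

*(ii) In general, $\pi$ has at most $C_nm^n$ strict local maxima, where $C_n$ depends only on $n$.*

**Proposition 3.** *There is $C=C(m,\epsilon)$ such that for all $n$ and all preference values:*

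*(i) The vectors $(\mathbf u,\mathbf r)\in\mathbb R^{2m}$ of all second-order points, taken over all $\mathbf w\in\mathcal W_\epsilon$, can be covered by $Cn^{m-1}$ unit cubes.*

*(ii) If $\mathbf w$ is random with density at most $\varphi$ supported on $\mathcal W_\epsilon$, the expected number of second-order points is at most $C\varphi\,n^{m-1}$.*

*The exponent $m-1$ cannot be lowered in either part.*

Part (i) involves no randomness. It sorts the local maxima of any instance into $O(n^{m-1})$ groups, within which each segment's profit varies by at most $1/b$ in monetary units. Part (ii) shows that, on average over the weights, each cube holds a bounded number of them.

The polynomial bound fails when sensitivities differ across segments.

**Proposition 4.** *For all $n,m,\epsilon$ there is an instance with $b_{ik}=b_k$ that has at least $m^n$ local maxima for every $\mathbf w\in\mathcal W_\epsilon$.*

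## 4 Application

Each run of a local search returns one price vector, so finding every peak takes at least as many runs as there are peaks. Table 2 evaluates our counts.

Table 2: Numbers of Local Maxima.

| $n$ | $m$ | Vertical line, large common sensitivity | Attainable with segment-specific sensitivities |
|---|---|---|---|
| 3 | 7 | 84 | 343 |
| 16 | 7 | 74,613 | $7^{16}$ |
| 100 | 2 | 101 | $2^{100}$ |

The first row has the dimensions of the Intel problem of Li et al. (2019). Their estimated sensitivities are not common, and we make no claim about that instance. The dimensions alone, however, do not ensure that 30 starts visit every peak.

The peaks can differ greatly in value. Let $\kappa(i)$ be the first segment with $j_k\ge i$. Section A.3 shows that the monetary profit at the peak indexed by $(j_k)$ tends to

$$\sum_{i=1}^n\delta_{i\kappa(i)}\sum_{l\ge\kappa(i)}w_l.$$

Take $n=3$, $m=7$, $v_{ik}=ik$ and equal weights. In the limit exactly one of the 84 peaks is best, and the worst earns $7/16$ of its profit.

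## 5 Conclusion

Under a common price sensitivity, $\binom{n+m-1}{n}$ is the exact largest number of locally optimal prices for one product, and for generic valuations at large sensitivity. It also gives the right order in $m$ for strict local maxima in the worst case, and the right order in $n$ on average over weights bounded away from zero.

We have not optimized the constants in Propositions 2 and 3. Two questions remain open: whether the binomial coefficient bounds every instance with a common sensitivity, and whether the averaging in Proposition 3(ii) can be removed.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* (i) If the smallest product price were $p_j\le0$, then $r_k\ge p_j$ for all $k$, contradicting (3). So $r_k>0$, and (3) gives $p_i>1$. With $a^*=\max_{j\ge0}a_{jk}$ we have $q_{ik}\le e^{a^*-p_i}$. Hence

$$r_k\le a^*+\sum_{i\ge1}e^{a^*-p_i}(p_i-a^*)^+\le a^*+n.$$

(ii) Sum (4) over the nodes with potential at least $1+r_k$, a set that excludes $0$. The net current leaving the set is at most $1$. Every edge leaving it carries nonnegative current outward, and these edges include all $(j,k)$ with $F_{jk}>0$. This proves the first bound. The second follows because $\sum_jF_{jk}>0$.

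(iii) If $\|\mathbf p'-\mathbf p\|_\infty\le1$, then $q_{jk}(\mathbf p')\le e^2q_{jk}(\mathbf p)$. By (ii),

$$\sum_jq_{jk}(\mathbf p')\,|1+r_k(\mathbf p)-p_j'|\le M:=e^2(2/\epsilon+1).$$

Therefore $|1+r_k(\mathbf p)-r_k(\mathbf p')|\le M$, and the sum in (iii) is at most $2M+1$. □

### A.2 Proof of Lemma 2

*Proof.* Suppose (a) fails throughout $K$. Put $\alpha=4m\eta=\epsilon^2/(20m)$ and

$$U=\{i\ge1:\ \theta_{ik}(1+d_{ik}^+)\ge\alpha\text{ for some }k\in K\}.$$

Write $P_k(U)=\sum_{i\in U}P_{ik}$, and define $F_k(U)$ likewise.

For $k\in K$, the products outside $U$ contribute at most $\alpha$ to each of $\sum_iP_{ik}$ and $\sum_iF_{ik}^+$. Also $P_{0k}\le F_{0k}<\alpha$. Hence both $P_k(U)$ and $F_k(U)$ are at least $w_k-2\alpha\ge0.9w_k$.

Suppose $P_l(U)<\alpha$ for all $l\notin K$. By Lemma 1(ii), $F_l(U)\ge-1$. With $V$ the indicator of $U$, the form (5) is then at least

$$\sum_{k\in K}(-w_k+1.62w_k)-m\alpha-2m\alpha/\epsilon\ \ge\ 0.62\epsilon-0.15\epsilon>0,$$

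a contradiction.

So some $l\notin K$ has $P_l(U)\ge4m\eta$. By (6), the staples of $l$ in $U$ have $P_l$-mass at least $m\eta$. Assign each to a segment $k\in K$ that witnesses its membership in $U$. Some $k$ receives mass at least $\eta$, which gives (b). □

### A.3 Proof of Proposition 1

*Proof of (i).* **Step 1: Vertices.** For $\bar{\mathbf u}\in\mathbb R^m$ with $\max_k\bar u_k=0$, let $\bar p_i=\max_k(\bar u_k+v_{ik})$ for $i=0,\dots,n$. The *tie graph* joins alternative $i$ to each segment attaining this maximum. Call $\bar{\mathbf u}$ a *vertex* if its tie graph is connected.

At a vertex, the tie graph is a tree and the $\bar p_i$ are distinct:

- For generic $v$, a cycle, or a path between two alternatives with equal $\bar p_i$, would give a vanishing alternating sum of entries.
- For vertical $v$, $\bar p_i$ is strictly increasing. Moreover, edges $(i,k)$ and $(j,l)$ with $i<j$ satisfy $k\le l$. So there are at most $n+m$ edges on the $n+m+1$ nodes.

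At a vertex, the numbers $\deg(k)-1$ over segments $k$ are nonnegative and sum to $n$. There are $B(n,m)$ such vectors. We show that distinct vertices $\bar{\mathbf u},\bar{\mathbf u}'$, with trees $G,G'$, give distinct vectors.

Let $K$ be the proper subset of segments maximizing $\bar u_k'-\bar u_k$, and let $I$ be its neighborhood in $G$. In $G$, at most $|K|+|I|-1$ edges meet $K$. In $G'$, all neighbors of $I$ lie in $K$. Rooting $G'$ outside $K\cup I$, the parent edges of $K\cup I$ are $|K|+|I|$ distinct edges meeting $K$. Thus the degree vectors differ, and there are at most $B(n,m)$ vertices.

**Step 2: Local maxima approach vertices.** Suppose (i) fails. Take $T\to\infty$, weights converging to some $\mathbf w\in\mathcal W_\epsilon$, and $B(n,m)+1$ distinct local maxima for each $T$.

Consider one of these sequences of maxima. By Lemma 1 and (3), $\mathbf p$, $\mathbf r$ and $\mathbf u$ are $O(T)$. Pass to a subsequence on which $\mathbf u/T\to\bar{\mathbf u}$, $\mathbf r/T\to\bar{\mathbf r}$, $F\to\bar F$, and $P$ converges. Lemma 2, with $K$ the set of all segments, gives $\max_k\bar u_k=0$.

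Since $P_{ik}\le1$, we have $p_i/T\ge\bar p_i-o(1)$. Off the tie graph, $\theta_{ik}$, $P_{ik}$ and $F_{ik}$ are exponentially small in $T$. Lemma 2 therefore links every nonempty set of segments either to $0$ or, through a product, to a segment outside the set. So $\bar{\mathbf u}$ is a vertex. By Step 1, two of our sequences, $\mathbf p$ and $\mathbf p'$, have the same vertex.

**Step 3: The vertex determines the choices.** Root the tree at $0$. Let $g(k)$ be the parent of segment $k$, and let $\Omega_k>0$ be the total weight of the segments in its subtree, including $k$. By (4), the tree determines $\bar F$. In particular, $\bar F_{g(k)k}=\Omega_k$, and $\bar F$ vanishes at leaf products.

If $\lim P_{ik}>0$, then $(i,k)$ is an edge, $p_i/T\to\bar p_i$, and $d_{ik}=O(1)$. Hence $\bar r_k=\bar p_i$. As the $\bar p_i$ are distinct, exactly one alternative $j(k)$ has this property, and $q_{j(k)k}\to1$.

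We claim that $j(k)$ is the neighbor of $k$ with the largest $\bar p_i$. There are three kinds of neighbors.

- The parent has $\bar F_{g(k)k}>0$, so $\bar r_k\ge\bar p_{g(k)}$.
- A leaf child $i$ has $p_i=1+r_k+o(1)$ by (3), so $\bar r_k\ge\bar p_i$.
- For a nonleaf child $i$, apply Lemma 2 to the segments below $i$. None is adjacent to $0$. Only product $i$ links them to another segment, and that segment is $k$. Hence $\lim P_{ik}\ge\eta$, so $j(k)=i$.

This proves the claim. Call a product *sold* if it equals some $j(k)$. Every unsold product is a leaf. If $i$ is sold and has parent $k$, then $j(k)=i$, and $g=g(k)$ is sold or equals $0$.

**Step 4: The vertex determines the prices.** For such $i,k,g$,

$$F_{gk}=P_{ik}\,e^{T(v_{gk}-v_{ik})+p_i-p_g}\,d_{gk}\to\Omega_k,\qquad d_{gk}/T\to\bar p_i-\bar p_g>0.$$

Therefore

$$p_i-p_g=T(v_{ik}-v_{gk})-\log T+\log\frac{\Omega_k}{w_k(\bar p_i-\bar p_g)}+o(1).$$

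Descending from the root, this determines all sold prices up to $o(1)$. The limits $d_{j(k)k}\to\bar F_{j(k)k}/w_k$ then determine $\mathbf r$ up to $o(1)$, and with it the leaf prices. Thus $\mathbf p'-\mathbf p\to0$.

**Step 5: The two maxima coincide.** Pass to a subsequence on which $(\mathbf p'-\mathbf p)/\|\mathbf p'-\mathbf p\|_\infty\to V\ne0$, and put $V_0=0$. By (2) and Lemma 1(iii), the $q_{ik}$ and $F_{ik}$ have the same limits along the whole line segment from $\mathbf p$ to $\mathbf p'$. So does the Hessian. Both endpoints are stationary, so the limiting Hessian annihilates $V$. By (4) and (5),

$$0=-\sum_{i\ge0}\sum_k\bar F_{ik}(V_i-V_{j(k)})^2=-\sum_k\Omega_k(V_{g(k)}-V_{j(k)})^2.$$

Hence $V$ vanishes on sold products. Since $\bar F$ vanishes on unsold products, (2) gives $\mathbf r'-\mathbf r=o(\|\mathbf p'-\mathbf p\|)$.

For an unsold product $i$ with neighbor $k$, (3) gives

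$$p_i'-p_i=\sum_l\theta_{il}'(r_l'-r_l)+\sum_{l\ne k}(\theta_{il}'-\theta_{il})(r_l-r_k).$$

Here $|\theta'_{il}-\theta_{il}|=O(\theta_{il}\|\mathbf p'-\mathbf p\|)$, and $\theta_{il}$ is exponentially small for $l\ne k$. Both sums are thus $o(\|\mathbf p'-\mathbf p\|)$. So $V=0$, a contradiction. □

*Proof of (ii).* There are $B(n,m)$ sequences $0=j_0\le j_1\le\dots\le j_m=n$. Fix one. Let $\kappa(i)$ be the segment $k$ with $j_{k-1}<i\le j_k$, and now define $\bar p_i=\sum_{s\le i}\delta_{s\kappa(s)}$, which is strictly increasing in $i$. By verticality,

$$v_{ik}-\bar p_i\ \text{ is maximal over } i \text{ exactly when }\ j_{k-1}\le i\le j_k. \tag{7}$$

Call the products among the $j_k$ sold. For each $k$ with $j_k>j_{k-1}$, put

$$\Delta_k=\bar p_{j_k}-\bar p_{j_{k-1}},\qquad z_k=p_{j_k}-p_{j_{k-1}}-T\Delta_k+\log T.$$

These $z_k$ and the unsold prices form affine coordinates on $\mathbb R^n$. For a constant $M$, consider the box

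$$|z_k|\le M,\qquad \tfrac12\big(\bar p_i+\bar p_{j_{\kappa(i)}}\big)\le p_i/T\le2\bar p_{j_{\kappa(i)}}\quad(i\text{ unsold}).$$

All estimates below are uniform over this box and over $\mathcal W_\epsilon$.

Sold prices equal $T\bar p_j+O(\log T)$. By (7), segment $k$ chooses alternatives other than $j_{k-1}$ and $j_k$ with exponentially small probability. If these two differ, $q_{j_{k-1}k}/q_{j_kk}=e^{z_k}/T$. Hence $q_{j_kk}\to1$ and $r_k/T\to\bar p_{j_k}$.

Increasing $z_k$ raises the prices of the sold products $j\ge j_k$. The first identity in (4) gives

$$\frac{\partial\pi}{\partial z_k}=\sum_{l\ge k}w_l-F_{j_{k-1}k}+o(1)=\sum_{l\ge k}w_l-w_k\Delta_ke^{z_k}+o(1).$$

If $M$ is large enough and then $T$ is large enough, this is positive at $z_k=-M$ and negative at $z_k=M$.

For unsold $i$,

$$T^{-1}\log q_{il}=v_{il}-\max_j(v_{jl}-\bar p_j)-p_i/T+o(1).$$

By (7), the leading term is uniquely largest at $l=\kappa(i)$. So $\theta_{i\kappa(i)}\to1$, and $\partial\pi/\partial p_i$ has the sign of $\bar p_{j_{\kappa(i)}}-p_i/T+o(1)$. This is positive on the lower face and negative on the upper face.

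The maximum of $\pi$ over the box is therefore interior, and is a local maximum. Different sequences give different limiting choices, hence different maxima. By (i) there are no others.

Finally, $\pi/T\to\sum_kw_k\bar p_{j_k}$, which is the formula in Section 4. The limits of $\mathbf r/T$ also differ between sequences, because $\bar p_{j_k}-\bar p_{j_{k-1}}=v_{j_kk}-v_{j_{k-1}k}$ determines $j_k$ from $j_{k-1}$. □

### A.4 Proof of Proposition 2

*Proof of (i).* Merge segments with equal $A_k=e^{a_{1k}}$. With $z=e^p$, demand is $q=\sum_kw_kA_k/(A_k+z)$. As a function of $z$ it decreases between its $m$ negative poles, so it has $m-1$ simple negative zeros $-\zeta_j$. Partial fractions give

$$\chi:=1/q=\gamma_0z+\text{const}-\sum_{j=1}^{m-1}\frac{\gamma_j}{z+\zeta_j},\qquad \gamma_0,\gamma_j>0.$$

Differentiating twice in $p$,

$$\chi''=z\Big[\gamma_0+\sum_j\frac{\gamma_j(\zeta_j-z)}{(z+\zeta_j)^3}\Big].$$

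The bracket has a numerator of degree $3(m-1)$. It tends to $-\infty$ just left of each pole, to $+\infty$ just right of each pole, and to $\gamma_0$ as $z\to-\infty$. So it has at least $m-1$ negative zeros, and hence at most $2m-2$ positive ones.

Stationary points of $\pi=p/\chi$ are positive zeros of $\chi-p\chi'$, whose derivative is $-p\chi''$. By Rolle's theorem there are at most $2m-1$ of them. Between two local maxima lies another stationary point, so there are at most $m$ local maxima. □

*Proof of (ii).* For a smooth map $f:\mathbb R^n_{>0}\to\mathbb R^n$, let $\nu(f)$ be the supremum, over $\mathbf c$, of the number of solutions of $f=\mathbf c$ at which $J=\det Df\ne0$. With $\psi(\mathbf x)=\sum_i(x_i+1/x_i)$, we first prove Khovanskii's inequality in the form

$$\nu(f_1,\dots,f_n)\le\nu(J,f_2,\dots,f_n)+\nu(\psi,f_2,\dots,f_n). \tag{8}$$

Take $s$ nondegenerate solutions. They persist under small changes of $\mathbf c$, so by Sard's theorem we may assume that $(c_2,\dots,c_n)$ is a regular value of $(f_2,\dots,f_n)$. Its level set $\Gamma$ is a smooth curve. The curve has a nonvanishing tangent field along which any function $g$ has derivative $\det D(g,f_2,\dots,f_n)$.

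Choose a regular value $R$ of $\psi|_\Gamma$ that exceeds $\psi$ at the $s$ solutions. The compact set $\Gamma\cap\{\psi\le R\}$ consists of circles and at most $\nu(\psi,f_2,\dots,f_n)$ arcs. The solutions therefore bound at least $s-\nu(\psi,f_2,\dots,f_n)$ disjoint open subarcs.

On each subarc, $f_1$ is nonconstant with equal end values, so $J$ takes both signs. A regular value of $J|_\Gamma$ close enough to zero is thus attained on every subarc. This proves (8).

Now let $D=\operatorname{diag}(q_i)$, $Q=(q_{ik})$, $W=\operatorname{diag}(w_k)$ and $\mathbf q=(q_i)$, with $i\ge1$. The matrix $L=D-QWQ^{\mathsf T}=-\partial\mathbf q/\partial\mathbf p$ is strictly diagonally dominant, and $\nabla\pi=\mathbf q-L\mathbf p$. Put $x_i=e^{-p_i}$ and $f=\log\mathbf x+L^{-1}\mathbf q$. Then

$$\nabla(\pi-\mathbf c\cdot\mathbf q)=L(f+\mathbf c).$$

Any finite set of strict local maxima of $\pi$ gives as many local maxima of $\pi-\mathbf c\cdot\mathbf q$ when $\mathbf c$ is small. Choosing $-\mathbf c$ to be a regular value of $f$ shows that $\pi$ has at most $\nu(f)$ strict local maxima.

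The entries of $L$ and $\mathbf q$ are rational in $\mathbf x$, with numerators and a common denominator of degree at most $2m$. Hence all first derivatives of $f$ are rational of degree $O_n(m)$, with no poles in the positive orthant.

Apply (8) to each of the $n$ original components in turn. Each replacement is again rational of degree $O_n(m)$ with no such poles. We end with $2^n$ rational maps, each of which has $\nu=O_n(m^n)$ by Bézout's theorem. □

### A.5 Proof of Proposition 3

In this section, the constants in $O(\cdot)$ and $\lesssim$ depend only on $m$ and $\epsilon$.

*Proof of (i).* **Step 1: Labels.** Fix a second-order point, and start with $K$ equal to the set of all segments. Apply Lemma 2. Give the resulting segment $k$ the parent $\lambda(k)=0$ in case (a). In case (b), give it the parent $\lambda(k)=l$ and the set $E_k=E$. Remove $k$ from $K$ and repeat.

This builds a tree rooted at $0$ in which at most $m-1$ segments have a nonzero parent. Put $u_0=r_0=0$.

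Let $l=\lambda(k)\ne0$ and $i\in E_k$. Since $i$ is a staple of $l$, we have $p_i=r_l+O(1)$, and so

$$r_l-u_l=a_{il}-\log P_{il}+O(1). \tag{9}$$

Also $\eta\le\theta_{il}\le1$ and $\eta\le\theta_{ik}(1+d_{ik}^+)\le1+1/\eta$. Evaluating $\theta_{ik}/\theta_{il}$ gives

$$u_k+\log\big(1+(r_k-r_l)^+\big)=u_l+a_{il}-a_{ik}+O(1). \tag{10}$$

If $\lambda(k)=0$, then (10) holds with $i=l=0$, since $\eta\le F_{0k}\le1$.

A *label* of the point consists of $\lambda$ and, for each $k$ with $\lambda(k)\ne0$, a pair $(i_k,h_k)$ with $i_k\in E_k$ and $h_k=\lfloor-\log P_{i_k\lambda(k)}\rfloor$.

We claim that two second-order points with a common label satisfy $(\mathbf u',\mathbf r')=(\mathbf u,\mathbf r)+O(1)$, even if their weights differ. Call $k$ *pinned* once we know that $u_k'=u_k+O(1)$ and $r_k'=r_k+O(1)$. Each induction below has at most $m$ steps.

**Step 2: Parents are pinned.** Work down from the root. Let $k$ have a child and a pinned parent $l$. Equation (9), applied to the child, gives $r_k-u_k=r_k'-u_k'+O(1)$.

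Combining this with (10) shows that the function $x\mapsto x+\log(1+(x-r_l)^+)$ takes values within $O(1)$ of each other at $r_k$ and $r_k'$. Its slope is at least $1$, so $k$ is pinned.

All parents are now pinned. For every segment $k$, (10) then implies

$$u_k'-u_k\le\log\big(1+(r_k-r_k')^+\big)+O(1), \tag{11}$$

and the same holds with the two points interchanged.

**Step 3: All segments are pinned.** Take the segments in decreasing order of $\max(r_k,r_k')$, and assume those before $k$ are pinned. By symmetry assume $R=r_k-r_k'\ge0$. Then (11) gives $u_k\le u_k'+O(1)$, and it suffices to show that $R=O(1)$.

If $P_{0k}\ge\epsilon/2$, then $F_{0k}\le1$ gives $R\le r_k\le2/\epsilon$. Otherwise, by (6), the staples of $k$ at the unprimed point have $P_k$-mass at least $\epsilon/4$. One of them, say $j$, must satisfy $P'_{jk}\le(4/\epsilon)P_{jk}$. Hence $p_j'\ge p_j-O(1)=r_k-O(1)$, and

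$$d'_{jl}\le r_l'-r_k+O(1)\qquad\text{for every }l. \tag{12}$$

For $l\ne k$ with $d'_{jl}>0$, we show that $e^{u_l'}d'_{jl}\lesssim e^{u_l}(1+|d_{jl}|)$.

- If $l$ precedes $k$, this follows from pinning, (12), and $d_{jl}=r_l-r_k+O(1)$.
- Otherwise $r_l,r_l'\le r_k$. Then (12) gives $d'_{jl}=O(1)$ and $r_l'\ge r_l-O(1)$. By (11), $u_l'\le u_l+O(1)$.

Stationarity at the primed point says that $\sum_le^{u_l'+a_{jl}}d'_{jl}=0$, and (12) gives $-d'_{jk}\ge R-O(1)$. Therefore

$$e^{u_k'+a_{jk}}\big(R-O(1)\big)\lesssim\sum_le^{u_l+a_{jl}}(1+|d_{jl}|)\lesssim e^{u_k+a_{jk}},$$

where the last inequality holds because $j$ is a staple of $k$. Since $u_k\le u_k'+O(1)$, we get $R=O(1)$. This proves the claim, say with sup-norm bound $C_0$.

**Step 4: Counting.** Give a label the mass $\prod_ke^{-h_k}$. The labels of one point have total mass at least

$$\prod_{k:\,\lambda(k)\ne0}\ \sum_{i\in E_k}P_{i\lambda(k)}\ge\eta^{m-1}.$$

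All possible labels together have mass at most $(m+1)^m(2n)^{m-1}$, since $\sum_{h\ge0}e^{-h}<2$.

Points more than $C_0$ apart in $(\mathbf u,\mathbf r)$ share no label. A family of points that are pairwise this far apart therefore has $O(n^{m-1})$ members. The balls of radius $C_0$ around a maximal such family cover all the vectors $(\mathbf u,\mathbf r)$, which proves (i). □

*Proof of (ii).* For arbitrary $(\mathbf u,\mathbf r)$, define $\mathbf p(\mathbf u,\mathbf r)$ by (3). Let $\Phi(\mathbf u,\mathbf r)$ be the vector of segment profits at these prices, and let $\omega_k=u_k-\log q_{0k}(\mathbf p)$.

Allow unnormalized positive weights. Then stationary pairs $(\mathbf p,\mathbf w)$ correspond bijectively to solutions of $\mathbf r=\Phi(\mathbf u,\mathbf r)$, with $\omega=\log\mathbf w$. Adding a constant to every $u_k$ only rescales $\mathbf w$.

Let $\mathcal Y$ be the closed set of solutions that are second-order points with weights $e^t\mathbf w$, where $\mathbf w\in\mathcal W_\epsilon$ and $0\le t\le1$. By (i), it is covered by $O(n^{m-1})$ unit cubes.

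**Step 1: Two determinants.** Consider a point of $\mathcal Y$, taking $t=0$ without loss. Use $D,Q,W$ from Section A.4, and let $F=(F_{ik})_{i\ge1}$. Differentiation gives

$$D\,d\mathbf p=QW\,d\mathbf r+F\,d\mathbf u,\qquad d\Phi=W^{-1}F^{\mathsf T}d\mathbf p,\qquad d\omega=d\mathbf u-Q^{\mathsf T}d\mathbf p.$$

Put $X=D-QF^{\mathsf T}$. By (5), $S:=-\nabla^2\pi=X-FQ^{\mathsf T}$. The symmetric part of $X$ is $(D+S)/2$, which is positive definite. A real matrix with positive definite symmetric part has determinant at least that of its symmetric part (the Ostrowski–Taussky inequality; Horn and Johnson 2013, Section 7.8).

Let $s_1,\dots,s_n\ge0$ be the eigenvalues of $D^{-1/2}SD^{-1/2}$. All but at most $2m$ of them equal $1$. Using $\det(I-YZ)=\det(I-ZY)$, we obtain

$$\det(I-\partial_{\mathbf r}\Phi)=\frac{\det X}{\det D}\ge\prod_j\frac{1+s_j}{2}\ge4^{-m}. \tag{13}$$

So near $\mathcal Y$ the solution set is a smooth manifold with local coordinate $\mathbf u$. On it $d\mathbf p=X^{-1}F\,d\mathbf u$, and at points of $\mathcal Y$,

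$$0\le\det\frac{\partial\omega}{\partial\mathbf u}=\det(I-Q^{\mathsf T}X^{-1}F)=\frac{\det S}{\det X}\le\prod_j\frac{2s_j}{1+s_j}\le4^m. \tag{14}$$

**Step 2: Isolation.** Fix $\mathbf u$. The map $\mathbf r\mapsto\mathbf p$ is affine and does not increase sup-norm distances. By (2) and Lemma 1(iii), the first and second derivatives of $\Phi$ in $\mathbf r$ are $O(1)$ within distance $1$ of a point of $\mathcal Y$.

By (13) and Cramer's rule, $(I-\partial_{\mathbf r}\Phi)^{-1}$ is $O(1)$ at that point. Taylor's theorem gives $\rho=\rho(m,\epsilon)>0$ such that no other solution with the same $\mathbf u$ lies within distance $\rho$. Each unit cube thus contains $O(1)$ points of $\mathcal Y$ above each $\mathbf u$. Consequently

$$\int\#\{\mathbf r:(\mathbf u,\mathbf r)\in\mathcal Y\}\,d\mathbf u=O(n^{m-1}).$$

**Step 3: Integration.** Let $N(\mathbf w)$ be the number of second-order points at weights $\mathbf w$. It equals the number of preimages in $\mathcal Y$ of $\omega=\log\mathbf w+t\mathbf 1$. With $d\mathbf w=dw_1\cdots dw_{m-1}$, we have $d\omega=dt\,d\mathbf w/\prod_kw_k\ge dt\,d\mathbf w$. The area formula and (14) yield

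$$\int_{\mathcal W_\epsilon}N(\mathbf w)\,d\mathbf w\le4^m\int\#\{\mathbf r:(\mathbf u,\mathbf r)\in\mathcal Y\}\,d\mathbf u=O(n^{m-1}).$$

Multiplying by $\varphi$ proves (ii).

For sharpness, Section A.3 gives $B(n,m)\ge n^{m-1}/(m-1)!$ local maxima for every $\mathbf w\in\mathcal W_\epsilon$. For large $T$, their vectors $\mathbf r$ are more than one unit apart. □

### A.6 Proof of Proposition 4

*Proof.* Take $c_i=0$, $b_k=\beta^k$ and $e^{a_{ik}}=\tau b_k$. As $\tau\to0$, uniformly on compact sets and over $\mathcal W_\epsilon$,

$$\pi/\tau\to\sum_ig(p_i),\qquad g(p)=\sum_kw_k\,b_kp\,e^{-b_kp}.$$

On $I_k=[1/(2b_k),\,2/b_k]$, all terms of $g$ except the $k$th tend uniformly to zero as $\beta\to\infty$. Fix $\beta$ so large that the intervals $I_k$ are disjoint and $g(1/b_k)$ exceeds both endpoint values of $g$ on $I_k$, by a margin that is uniform over $\mathcal W_\epsilon$.

For small $\tau$, the maximum of $\pi$ over each of the $m^n$ boxes $I_{k_1}\times\dots\times I_{k_n}$ is then interior, and so is a local maximum. □
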